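# Sharp and adaptive confidence bands for the quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract.** I find the smallest asymptotic width, including the constant, of an honest confidence band for a quantile density whose logarithm is Hölder continuous with exponent $\beta\le1$ and constant $L$. For $\beta\ge1/2$ the answer is the same as in density estimation. For $\beta<1/2$ it is $L(2k_\alpha/\sqrt n)^\beta$, where $k_\alpha$ is the Kolmogorov critical value. In this regime honest bands can adapt to unknown smoothness, which is impossible for densities. A band that is honest over an entire Hölder ball with exponent $\beta_0$ can attain the optimal rate at $\beta>\beta_0$ if and only if $\beta<2\beta_0/(2\beta_0+1)$. One explicit band, valid in finite samples, attains the optimal constant throughout this range.

## 1 Introduction

The *quantile density* (QD) is the derivative $q$ of the quantile function. It determines the asymptotic variance of sample quantiles, and its logarithm is a standard representation of distributions in functional data analysis (Petersen and Müller, 2016).

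Kernel estimators of the QD go back to Siddiqui (1960) and Bloch and Gastwirth (1968). Falk (1986) proves asymptotic normality and Cheng (1995) uniform consistency in the interior. Chesneau, Dewan and Doosti (2016) study wavelet estimators, and Jacobsen and Neumeyer (2026) give pointwise limit theory for local polynomial estimators. The closest work is Franguridi (2022). He introduces the bias-corrected kernel quantile density (BC-KQD) estimator and, for continuously differentiable $q$, obtains asymptotically exact bands on $[0,1]$ by simulating from uniform samples.

The distribution theory of Falk, of Franguridi, and of Jacobsen and Neumeyer requires a bandwidth much larger than $n^{-1/2}$. The usual optimal bandwidth for Hölder exponent $\beta$ violates this requirement once $\beta<1/2$. Is the scale $n^{-1/2}$ an artifact of the proofs, or does it change what a confidence band can achieve? I am not aware of earlier work on this question.

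I show that it changes two things. The optimal width has an elbow at $\beta=1/2$, below which it is of order $n^{-\beta/2}$. Below the elbow, moreover, honest adaptive bands exist. Both facts have the same cause. The spacings near the $i$-th order statistic measure $q$ at a quantile level that differs from $i/n$ by an unobserved amount of order $n^{-1/2}$. For rough $q$ this horizontal error dominates. Unlike smoothing bias, its effect can be bounded sharply from the data.

For densities and regression functions, honest bands cannot adapt over nested Hölder balls (Low, 1997; Genovese and Wasserman, 2008). Known remedies impose shape constraints (Dümbgen, 2003) or remove functions from the model through self-similarity or separation conditions (Giné and Nickl, 2010; Hoffmann and Nickl, 2011; Chernozhukov, Chetverikov and Kato, 2014; Armstrong, 2021). Here nothing is removed. The result resembles the window of adaptation for $L^2$ confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006), but it holds in the supremum norm and with no loss in the constant.

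Section 2 fixes notation. Section 3 bounds the error of the BC-KQD by an exact pivot, and Section 4 turns this bound into a band. Section 5 gives the lower bounds and the range of adaptation. Section 6 concludes, and the Appendix contains the proofs.

## 2 Setup and bias-corrected estimator

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and quantile function $Q$.

**Assumption 1 (Data generating process).** $Q$ has a continuous, positive derivative $q$ on $[0,1]$.

Write $g:=\log q$ and, for an interval $J\subset[0,1]$,
$$[g]_\beta:=\sup_{u\ne v}\frac{|g(u)-g(v)|}{|u-v|^\beta},\qquad \omega_J(g,\delta):=\sup_{u,v\in J,\ |u-v|\le\delta}|g(u)-g(v)|.$$
For $\beta\in(0,1]$ and $L>0$, let $\Sigma(\beta,L)$ be the set of all $F$ that satisfy Assumption 1 and $[g]_\beta\le L$.

A *band* is a family of data-dependent intervals $\mathcal C_n(u)=[\underline q_n(u),\bar q_n(u)]\subset[0,\infty]$. I write $q\in\mathcal C_n$ if $q(u)\in\mathcal C_n(u)$ for all $u\in[0,1]$. Width is measured on the relative scale,
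$$|\mathcal C_n|_J:=\sup_{u\in J}\log\frac{\bar q_n(u)}{\underline q_n(u)},\qquad |\mathcal C_n|:=|\mathcal C_n|_{[0,1]}.$$
Widths and coverage events are assumed measurable. Fix $\alpha\in(0,1/2)$. A band is *honest over* $\Sigma$ if
$$\liminf_{n\to\infty}\inf_{F\in\Sigma}\mathbb P_F(q\in\mathcal C_n)\ge1-\alpha.$$
It *has width $w_n$ on* $\Sigma$ if $\sup_{F\in\Sigma}\mathbb P_F(|\mathcal C_n|>w_n)\to0$.

With $K_h(z):=h^{-1}K(z/h)$, the BC-KQD of Franguridi (2022) is
$$\hat q_h^{bc}(u):=\frac1{\psi_h(u)}\sum_{j=1}^{n-1}K_h\Big(u-\frac jn\Big)\big(X_{(j+1)}-X_{(j)}\big),\qquad \psi_h(u):=\int_0^1K_h(u-z)\,dz.$$
I tune it to the class $\Sigma_0:=\Sigma(\beta_0,L_0)$ over which coverage is required. Define
$$h_n(\beta,L):=\left(\frac{(\beta+1)\log n}{2\beta^2L^2n}\right)^{1/(2\beta+1)},\qquad r_n(\beta,L):=L\,h_n(\beta,L)^\beta\asymp\left(\frac{\log n}n\right)^{\beta/(2\beta+1)},$$
and abbreviate $r_n:=r_n(\beta_0,L_0)$.

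**Assumption 2 (Kernel and bandwidth).** $K(x)=\frac{\beta_0+1}{2\beta_0}(1-|x|^{\beta_0})_+$ and $h=h_n(\beta_0,L_0)$, where $n\ge3$ is such that $1/n<h\le1/2$.

These are the choices that are optimal for sup-norm estimation of a regression function or a density (Korostelev, 1993; Donoho, 1994; Korostelev and Nussbaum, 1999).

## 3 A pivotal bound for the estimation error

Put $\hat g_i:=\log\hat q_h^{bc}(i/n)$ for $i=0,\dots,n$. I compare $\hat g_i$ with $g$ at the true quantile level of the $i$-th order statistic, rather than at $i/n$. No Bahadur–Kiefer expansion is then needed.

Let $U_i:=F(X_i)$, $U_{(0)}:=0$ and $U_{(n+1)}:=1$. Let $I_j:=[U_{(j)},U_{(j+1)}]$, let $S_j$ be its length, and let $D_{ij}$ be the diameter of $I_i\cup I_j$. With weights $a_{ij}:=K_h((i-j)/n)/\psi_h(i/n)$, define
$$T_n:=\max_{0\le i\le n}\ \max_{\sigma=\pm1}\ \sigma\log\sum_{j=1}^{n-1}a_{ij}S_j\exp\big(\sigma L_0D_{ij}^{\beta_0}\big).$$
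This is a known function of a uniform sample, so its distribution does not depend on $F$.

**Theorem 1 (Pivotal bound for the BC-KQD).** *Under Assumption 2, for every $F\in\Sigma_0$,*
$$|\hat g_i-g(u)|\le T_n\quad\text{for all } i=0,\dots,n \text{ and } u\in I_i.\tag{1}$$
*Moreover, there are constants $\varepsilon_n\to0$ such that $\mathbb P(T_n>(1+\varepsilon_n)r_n)=O(\log^{-2}n)$.*

Distribution-free bounds based on uniform spacings are familiar from inference on the shape of a density (Hengartner and Stark, 1995; Dümbgen and Walther, 2008).

## 4 Uniform confidence bands

The index $i$ with $u\in I_i$ is not observed. It is, however, controlled by a second pivot, the Kolmogorov statistic
$$\Delta_n:=\max_{0\le i\le n}\max_{u\in I_i}|u-i/n|.$$
Let $\gamma_n:=\alpha/\log n$. Let $c_n$ be the $(1-\gamma_n)$-quantile of $T_n$, and let $d_n$ be the $(1-\alpha+\gamma_n)$-quantile of $\Delta_n$. Both can be simulated. By Kolmogorov's theorem, $\sqrt n\,d_n\to k_\alpha$, the $(1-\alpha)$-quantile of $\sup_t|B(t)|$ for a Brownian bridge $B$. For example, $k_{0.05}\approx1.358$.

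The window $\mathcal N(u):=\{0\le i\le n:|i/n-u|\le d_n\}$ is nonempty because $\Delta_n\ge1/(2n)$. The proposed band is
$$\mathcal C_n^*(u):=\Big[e^{-c_n}\min_{i\in\mathcal N(u)}\hat q_h^{bc}(i/n),\ \ e^{c_n}\max_{i\in\mathcal N(u)}\hat q_h^{bc}(i/n)\Big],\qquad u\in[0,1].$$
Thus the graph of the estimator is thickened vertically by $c_n$ and horizontally by $d_n$. The horizontal step is borrowed from the classical Kolmogorov band for the quantile function.

**Theorem 2 (Coverage and width).** *Suppose Assumption 2 holds.*

1. *For every $F\in\Sigma_0$, $\mathbb P_F(q\in\mathcal C_n^*)\ge1-\alpha$.*
2. *There are constants $\delta_n\sim2k_\alpha/\sqrt n$ such that, with probability tending to one uniformly over $\Sigma_0$, all intervals $J\subset[0,1]$ satisfy*
$$|\mathcal C_n^*|_J\le\omega_{J^+}(g,\delta_n)+5r_n.$$
*Here $J^+$ is the set of points of $[0,1]$ within $n^{-1/3}$ of $J$.*
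3. *If $\beta_0\ge1/2$, then $\mathcal C_n^*$ has width $(2+o(1))r_n$ on $\Sigma_0$.*

The bound in part 2 involves the actual modulus of continuity of $g$, not its worst case over $\Sigma_0$. This is the source of adaptation.

Although the band allows for the worst-case bias, it is not conservative when $g$ is rough everywhere.

**Theorem 3 (Exact coverage).** *Suppose Assumption 2 holds, $F\in\Sigma_0$, and $\beta_0\le\beta<2\beta_0/(2\beta_0+1)$. Suppose that, for some $\ell,L>0$ and all closed intervals $I\subset[0,1]$,*
$$\ell|I|^\beta\le\max_Ig-\min_Ig\le L|I|^\beta.\tag{2}$$
*Then $\mathbb P_F(q\in\mathcal C_n^*)\to1-\alpha$.*

Condition (2) describes functions of Weierstrass type. It is used nowhere else in the paper.

## 5 Optimal width and adaptation

Define
$$w_n^*(\beta,L):=\begin{cases}L\,(2k_\alpha/\sqrt n)^\beta,&0<\beta<1/2,\\[2pt] 2r_n(\beta,L),&1/2\le\beta\le1.\end{cases}$$

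**Theorem 4 (Minimax width).** *Every band that is honest over $\Sigma(\beta,L)$ and has width $w_n$ on it satisfies*
$$\liminf_{n\to\infty}w_n/w_n^*(\beta,L)\ge1.$$
*The band $\mathcal C_n^*$ with $(\beta_0,L_0)=(\beta,L)$ has width $(1+o(1))w_n^*(\beta,L)$ on $\Sigma(\beta,L)$.*

The constant for $\beta\ge1/2$ is Korostelev's. The regime $\beta<1/2$ has no counterpart for densities. The theorem has three immediate consequences.

*Estimation.* The minimax rate for estimating $g$ in the supremum norm is $\max\{n^{-\beta/2},(\log n/n)^{\beta/(2\beta+1)}\}$. A faster estimator would yield an honest band of width $o(w_n^*)$. The BC-KQD attains the rate, since (1) gives $|\hat g_{\lfloor nu\rfloor}-g(u)|\le T_n+L(\Delta_n+1/n)^\beta$.

*The Lipschitz case.* For $\beta=1$ the optimal width is $2(L\log n/n)^{1/3}$. The two-sided band of Franguridi (2022) has width of order $\sqrt{\log n/(nh)}$. Under his bandwidth conditions this is of larger order than $n^{-1/3}\log n$, although his band needs no bound on $L$.

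*Undersmoothing can fail.* Let $\beta<1/2$ and $h=n^{-\eta}$ with $1/(2\beta+1)<\eta<1-\beta$. The smoothing bias $h^\beta$ is then negligible relative to $(nh)^{-1/2}$. Yet no band of width $O(\sqrt{\log n/(nh)})$ is honest over $\Sigma(\beta,L)$, because this width is $o(n^{-\beta/2})$.

The next result shows that both terms in Theorem 2.2 are necessary at every distribution in the interior of the model, and locally in $u$.

**Theorem 5 (Lower bound at each distribution).** *Let $L<L_0$ and let $J\subset(0,1)$ be a compact interval of positive length. There is $c>0$ such that every band that is honest over $\Sigma_0$ satisfies*
$$\liminf_{n\to\infty}\inf_{F\in\Sigma(\beta_0,L)}\mathbb P_F\Big(|\mathcal C_n|_J\ge c\,\{\omega_J(g,n^{-1/2})+r_n\}\Big)\ge\frac12-\alpha.$$

**Corollary 1 (Exact range of adaptation).** *Let $\beta_0<\beta\le1$ and $0<L\le L_0$, so that $\Sigma(\beta,L)\subset\Sigma_0$.*

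1. *If $\beta<2\beta_0/(2\beta_0+1)$, then $\mathcal C_n^*$, which does not depend on $(\beta,L)$, has width $(1+o(1))w_n^*(\beta,L)$ on $\Sigma(\beta,L)$.*
2. *Otherwise, no band that is honest over $\Sigma_0$ has width $O(w_n^*(\beta,L))$ on $\Sigma(\beta,L)$.*

The range in part 1 is nonempty exactly when $\beta_0<1/2$. For instance, take $\beta_0=1/4$. For every $\beta\in(1/4,1/3)$ and $L\le L_0$, the same band is asymptotically as narrow as the best band designed with knowledge of $(\beta,L)$.

## 6 Conclusion

Below smoothness $1/2$, uncertainty about the quantile density is mainly uncertainty about quantile levels. This makes optimal bands wider than for densities, but it also lets them adapt without any restriction of the model. The proposed band requires the user to specify $(\beta_0,L_0)$. Its coverage holds in finite samples, whereas its optimality is asymptotic, and I have not studied its width numerically. Outside the range of adaptation, Theorems 2 and 5 determine the order of the best width but not its constant.

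## References

Armstrong, T. B. (2021): "Adaptation bounds for confidence bands under self-similarity," *Bernoulli*, 27.

Bloch, D. A. and J. L. Gastwirth (1968): "On a simple estimate of the reciprocal of the density function," *Ann. Math. Statist.*, 39.

Boucheron, S., G. Lugosi and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Cai, T. T. and M. G. Low (2006): "Adaptive confidence balls," *Ann. Statist.*, 34.

Cheng, C. (1995): "Uniform consistency of generalized kernel estimators of quantile density," *Ann. Statist.*, 23.

Chernozhukov, V., D. Chetverikov and K. Kato (2014): "Anti-concentration and honest, adaptive confidence bands," *Ann. Statist.*, 42.

Chesneau, C., I. Dewan and H. Doosti (2016): "Nonparametric estimation of a quantile density function by wavelet methods," *Comput. Statist. Data Anal.*, 94.

Donoho, D. L. (1994): "Asymptotic minimax risk for sup-norm loss: solution via optimal recovery," *Probab. Theory Related Fields*, 99.

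Dümbgen, L. (2003): "Optimal confidence bands for shape-restricted curves," *Bernoulli*, 9.

Dümbgen, L. and G. Walther (2008): "Multiscale inference about a density," *Ann. Statist.*, 36.

Falk, M. (1986): "On the estimation of the quantile density function," *Statist. Probab. Lett.*, 4.

Franguridi, G. (2022): "Bias correction and uniform inference for the quantile density function," arXiv:2207.09004.

Genovese, C. and L. Wasserman (2008): "Adaptive confidence bands," *Ann. Statist.*, 36.

Giné, E. and R. Nickl (2010): "Confidence bands in density estimation," *Ann. Statist.*, 38.

Hengartner, N. W. and P. B. Stark (1995): "Finite-sample confidence envelopes for shape-restricted densities," *Ann. Statist.*, 23.

Hoffmann, M. and R. Nickl (2011): "On adaptive inference and confidence bands," *Ann. Statist.*, 39.

Jacobsen, N. and N. Neumeyer (2026): "Local polynomial estimation of quantile density functions," arXiv:2607.16016.

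Korostelev, A. P. (1993): "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory Probab. Appl.*, 38.

Korostelev, A. and M. Nussbaum (1999): "The asymptotic minimax constant for sup-norm loss in nonparametric density estimation," *Bernoulli*, 5.

Low, M. G. (1997): "On nonparametric confidence intervals," *Ann. Statist.*, 25.

Petersen, A. and H.-G. Müller (2016): "Functional data analysis for density functions by transformation to a Hilbert space," *Ann. Statist.*, 44.

Robins, J. and A. van der Vaart (2006): "Adaptive nonparametric confidence sets," *Ann. Statist.*, 34.

Siddiqui, M. M. (1960): "Distribution of quantiles in samples from a bivariate population," *J. Res. Nat. Bur. Standards B*, 64.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

# Appendix

Asymptotic statements are for $n$ large enough. The letter $C$ denotes constants that do not depend on $n$ or $F$.

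## A Proof of Theorem 1

In this section $\beta=\beta_0$ and $L=L_0$. For $u\in I_i$ and $v\in I_j$ we have $|g(v)-g(u)|\le LD_{ij}^\beta$. Since $X_{(j+1)}-X_{(j)}=\int_{I_j}q$,
$$\sum_ja_{ij}S_je^{-LD_{ij}^\beta}\le\frac{\hat q_h^{bc}(i/n)}{q(u)}\le\sum_ja_{ij}S_je^{LD_{ij}^\beta}.$$
This proves (1).

It remains to bound $T_n$. Put $m:=nh$, which grows polynomially in $n$. By the choice of $h$,
$$(\beta+1)\log n/m=2\beta^2r_n^2.\tag{3}$$
In particular, $1/m$ and $\sqrt{\log n/n}$ are $o(r_n)$. All $o(\cdot)$ and $O(\cdot)$ bounds below are deterministic and uniform in the indices.

**The weights.** The function $\psi_h$ is at least $1/2$ and is $C/h$-Lipschitz, and $K$ is $\beta$-Hölder. Hence $0\le a_{ij}\le C/h$, $a_{ij}=0$ for $|i-j|\ge m$, and
$$|a_{ij}-a_{i'j}|\le Ch^{-1}(|i-i'|/m)^\beta\quad\text{for }|i-i'|\le m.\tag{4}$$
Direct integration gives $\int K^2=(\beta+1)/(2\beta+1)$ and $\int K(x)|x|^\beta dx=1/(2\beta+1)$.

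Let $x_{ij}:=(|i-j|/m)^\beta$. Riemann sums for functions of bounded variation give
$$\frac1n\sum_ja_{ij}=1+O(1/m),\qquad\frac1n\sum_ja_{ij}x_{ij}\le\frac1{2\beta+1}+O(1/m).\tag{5}$$
The second bound also holds near the boundary. There the range of integration consists of one full half of $[-1,1]$ and an inner part of the other half. The $K$-weighted mean of $|x|^\beta$ equals $1/(2\beta+1)$ on the former and is no larger on the latter.

**A good event.** Represent $S_j=E_j/\Gamma$, where $E_0,\dots,E_n$ are independent standard exponentials and $\Gamma=\sum_jE_j$. For $|t|<1$ we have $\log\mathbf Ee^{t(E_j-1)}\le t^2/(2(1-|t|))$. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Section 2.4) therefore gives, for every real vector $y$ and every $x>0$,
$$\mathbb P\Big(\Big|\sum_jy_j(E_j-1)\Big|>\|y\|_2\sqrt{2x}+\|y\|_\infty x\Big)\le2e^{-x}.\tag{6}$$
Define
$$Z_i:=\frac1n\sum_ja_{ij}(E_j-1),\qquad Z_i':=\frac1n\sum_ja_{ij}x_{ij}(E_j-1).$$
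Apply (6) with $x=3\log n$ to all sums over consecutive indices, to all $Z_i$ and $Z_i'$, and to all $Z_i-Z_{i'}$. There are $O(n^2)$ such forms. By (3) and (4), with probability $1-O(1/n)$ we have $n/\Gamma=1+O(\sqrt{\log n/n})$ and
$$|n(U_{(k)}-U_{(j)})-(k-j)|\le C\big(\sqrt{(k-j)\log n}+\log n\big),\quad0\le j<k\le n+1,\tag{7}$$
$$|Z_i|+|Z_i'|\le Cr_n,\qquad|Z_i-Z_{i'}|\le C(|i-i'|/m)^\beta r_n\quad\text{for }|i-i'|\le m.\tag{8}$$

Next consider the grid of multiples of $\lceil m/\log n\rceil$ in $\{0,\dots,n\}$. It has $O(h^{-1}\log n)$ points in $[m,n-m]$. At each of them $\sum_j(a_{ij}/n)^2=(1+o(1))m^{-1}\int K^2$. Applying (6) with $x=\log h^{-1}+3\log\log n$ and using (3) bounds $|Z_i|$ at these points by
$$(1+o(1))\sqrt{\frac{2(\beta+1)\log n}{(2\beta+1)^2m}}=\Big(\frac{2\beta}{2\beta+1}+o(1)\Big)r_n.$$
There are $O(\log n)$ other grid points. At these, (6) with $x=3\log\log n$ gives $|Z_i|=o(r_n)$. The total failure probability is $O(\log^{-2}n)$.

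Let $\mathcal E_n$ be the event on which all the preceding bounds hold. On $\mathcal E_n$, (8) extends the grid bound to
$$\max_{0\le i\le n}|Z_i|\le\Big(\frac{2\beta}{2\beta+1}+o(1)\Big)r_n.\tag{9}$$

**The bound on $T_n$.** On $\mathcal E_n$, (5) and (8) imply
$$V_i:=\sum_ja_{ij}S_j=1+Z_i+o(r_n),\qquad\sum_ja_{ij}x_{ij}S_j\le\frac1{2\beta+1}+o(1).\tag{10}$$
For $|i-j|\le m$, (7) gives $nD_{ij}\le|i-j|+o(m)$, and so $LD_{ij}^\beta\le r_n(x_{ij}+o(1))$. Expanding the exponential and the logarithm in the definition of $T_n$, and using (9) and (10),
$$T_n\le\max_i|Z_i|+\frac{r_n}{2\beta+1}+o(r_n)\le(1+o(1))r_n\quad\text{on }\mathcal E_n.\qquad\square$$

## B Proof of Theorems 2 and 3

Since $\mathbb P(\mathcal E_n^c)=o(\gamma_n)$, Appendix A shows that $c_n\le(1+o(1))r_n$.

### B.1 Proof of Theorem 2

**Part 1.** The event $\{T_n\le c_n,\ \Delta_n\le d_n\}$ has probability at least $1-\alpha$. On this event, take any $u$ and an index $i$ with $u\in I_i$. Then $i\in\mathcal N(u)$, and $|\hat g_i-g(u)|\le c_n$ by (1). Hence $q(u)\in\mathcal C_n^*(u)$.

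**Part 2.** Work on $\mathcal E_n$. The width at $u$ equals $2c_n+\hat g_i-\hat g_{i'}$ for some $i,i'\in\mathcal N(u)$. By (1) it is at most
$$2c_n+2T_n+|g(U_{(i)})-g(U_{(i')})|,$$
and $2c_n+2T_n\le5r_n$. Since $|i-i'|\le2nd_n$, (7) gives
$$|U_{(i)}-U_{(i')}|\le\delta_n:=2d_n+Cn^{-1}\big(\sqrt{2nd_n\log n}+\log n\big)\sim2k_\alpha/\sqrt n.$$
By (7) with $j=0$, both points lie within $d_n+C\sqrt{\log n/n}\le n^{-1/3}$ of $u$. This proves the claim.

**Part 3.** If $\beta_0\ge1/2$, then $\eta_n:=2d_n/h\to0$. It suffices to show that $\hat g_i-\hat g_{i'}=o(r_n)$ on $\mathcal E_n$ whenever $|i-i'|\le\eta_nm$.

Put $v:=U_{(i)}$ and write $\int_{I_j}q=q(v)S_j(1+\xi_j)$. By (7), $|\xi_j|\le Cr_n$ for $|j-i|\le2m$, and the $S_j$ with $|j-i|\le2m$ sum to at most $Ch$. By (4), (8) and (10),
$$\frac{e^{\hat g_i}-e^{\hat g_{i'}}}{q(v)}=V_i-V_{i'}+\sum_j(a_{ij}-a_{i'j})S_j\xi_j=O(\eta_n^{\beta_0}r_n)+o(r_n)=o(r_n).$$
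Since $e^{\hat g_i}/q(v)=1+O(r_n)$ by (1), the claim follows. $\square$

### B.2 Proof of Theorem 3

Fix $\epsilon>0$ and $M>k_\alpha+2\epsilon$. I show that, for large $n$, the band fails to cover on the event
$$\mathcal E_n\cap\{k_\alpha+2\epsilon\le\sqrt n\Delta_n\le M\}.$$
Letting $n\to\infty$, and then $\epsilon\to0$ and $M\to\infty$, bounds the limit superior of the coverage by $1-\alpha$. Theorem 2.1 gives the reverse bound.

Let $e_i:=U_{(i)}-i/n$ for $0\le i\le n$, and let $i_0$ maximize $|e_i|$. By (7), $|e_{i_0}|=\Delta_n+o(n^{-1/2})$, and $e_i=e_{i_0}+o(n^{-1/2})$ for $|i-i_0|\le n^{2/3}$. Since $e_0=0$ and $e_n=o(n^{-1/2})$, it follows that $n^{2/3}<i_0<n-n^{2/3}$.

Suppose $e_{i_0}>0$; the other case is symmetric. For every $u$ within $n^{-1/3}/2$ of $i_0/n$ and every $i\in\mathcal N(u)$,
$$\epsilon\le\sqrt n\,(U_{(i)}-u)\le2M.$$
Assume that the band covers. Its upper edge and (1) give an $i\in\mathcal N(u)$ with $g(u)\le\hat g_i+c_n\le g(U_{(i)})+3r_n$. So from each such $u$ we can step to the right, by between $\epsilon/\sqrt n$ and $2M/\sqrt n$, while $g$ falls by at most $3r_n$.

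Fix $R$ with $\ell R^\beta>L(2M)^\beta$, and take $u<v$ in $I:=[i_0/n,\ i_0/n+R/\sqrt n]$. At most $\lceil R/\epsilon\rceil$ steps lead from $u$ into $[v,v+2M/\sqrt n]$. Hence
$$g(u)-g(v)\le3r_n\lceil R/\epsilon\rceil+L(2M/\sqrt n)^\beta.$$
The lower edge of the band gives the same bound for $g(v)-g(u)$. The restriction on $\beta$ means that $r_n=o(n^{-\beta/2})$. So (2), applied to $I$, yields $\ell R^\beta\le L(2M)^\beta+o(1)$, a contradiction. $\square$

## C Proof of Theorems 4 and 5 and Corollary 1

The first lemma generates alternatives whose likelihood ratios do not depend on $g$, however rough $g$ is.

**Lemma 1.** *Let $F$ satisfy Assumption 1. Let $p$ be a positive continuous density on $[0,1]$ with distribution function $H$, and let $F_p$ be the law of $Q(Y)$, where $Y\sim p$. Then $F_p$ satisfies Assumption 1, and its log-QD $g_p$ obeys*
$$g_p(H(v))=g(v)-\log p(v),\qquad[g_p]_\beta\le\frac{[g]_\beta+[p]_\beta/\min p}{(\min p)^\beta}.\tag{11}$$

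*Proof.* The quantile function of $F_p$ is $Q\circ H^{-1}$, and differentiation gives the identity. The inequality follows from $[\log p]_\beta\le[p]_\beta/\min p$ and $|H(v)-H(v')|\ge|v-v'|\min p$. $\square$

For a fixed base $F$, observing a sample from $F_p$ is equivalent to observing a sample from $p$.

**Lemma 2.** *Let $\beta\in(0,1]$, $\phi_0(x):=(1-|x|^\beta)_+$ and $\lambda\in(0,1)$. There are $R>1$, $\kappa<1$ and an even function $\phi$ supported on $[-R,R]$ such that*
$$\int\phi=0,\qquad\phi(0)=\lambda,\qquad\|\phi\|_2\le\kappa\|\phi_0\|_2,\qquad\Big[\sum_j\theta_j\phi(\cdot-4Rj)\Big]_\beta\le\kappa$$
*for all $\theta_j\in[-1,1]$.*

*Proof.* Take
$$\phi(x):=\frac{\lambda}{1-1/R}\big(\phi_0(x)-R^{-1}\phi_0(x/R)\big),\qquad\kappa:=\frac{\lambda(1+R^{-1/2})}{1-1/R},$$
with $R$ so large that $\kappa<1$ and $(2R)^\beta\ge2$. The first two properties are immediate. The triangle inequality gives the third, as well as $[\phi]_\beta\le\kappa$ and $|\phi|\le\kappa$. Points in the supports of different translates are at least $2R$ apart, which gives the last property. $\square$

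Since $\|\phi_0\|_2^2=4\beta^2/((\beta+1)(2\beta+1))$, the bandwidth $h=h_n(\beta,L)$ satisfies
$$n\,r_n(\beta,L)^2\,h\,\|\phi_0\|_2^2=\frac{2\log n}{2\beta+1}=(2+o(1))\log h^{-1}.\tag{12}$$

### C.1 Proof of Theorem 4

For $\beta\ge1/2$ the upper bound is Theorem 2.3. For $\beta<1/2$ it follows from Theorem 2.2, because $r_n=o(n^{-\beta/2})$. Now let $\mathcal C_n$ be honest over $\Sigma(\beta,L)$ with width $w_n$ on it.

**Lower bound for $\beta<1/2$.** Suppose the bound fails. Then there are $0<L'<L$ and $0<k<k_1<k_2<k_\alpha$ such that $w_n\le L'(2k/\sqrt n)^\beta$ along a subsequence. I use the band to estimate the values of a distribution function at finitely many points more accurately than is possible.

*Step 1: a parametric submodel.* Choose $0=t_0<t_1<\dots<t_N<t_{N+1}=1$ with $\mathbb P(\max_l|B(t_l)|>k_2)>\alpha$. Consider functions $A_1,\dots,A_N$ with $A_l(t_j)=1\{l=j\}$ for $0\le j\le N+1$, and let $\mathcal I_{lj}:=\int_0^1A_l'A_j'$. If the $A_l$ are piecewise linear between the $t_j$, then
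$$s^\top\mathcal Is=\sum_{l=0}^N\frac{(s_{l+1}-s_l)^2}{t_{l+1}-t_l},\qquad s_0=s_{N+1}=0,$$
so $\mathcal I^{-1}$ is the covariance matrix of $(B(t_l))_{l=1}^N$. On each $[t_j,t_{j+1}]$, approximate $A_l'$ in $L^2$ by a smooth function that has the same integral and vanishes near the endpoints. This gives smooth $A_l$ with the same values at the $t_j$, a nonsingular $\mathcal I$, and
$$\mathbb P(\|G\|_\infty>k_2)>\alpha,\tag{13}$$
where $G$ is a centered Gaussian vector with covariance $\mathcal I^{-1}$.

Take a base distribution with $g(u)=L'\min_{1\le l\le N}|u-t_l|^\beta$. Apply Lemma 1 with $p_s:=1+n^{-1/2}\sum_ls_lA_l'$, and index the resulting objects by $s\in\mathbb R^N$. Let
$$\mathcal S_n:=n^{-1}\mathbb Z^N\cap[-\log n,\log n]^N.$$
Uniformly over $\mathcal S_n$, both $\|p_s-1\|_\infty$ and $[p_s]_\beta$ are $O(n^{-1/2}\log n)=o(n^{-\beta/2})$. By (11), $F_s\in\Sigma(\beta,L)$ for all $s\in\mathcal S_n$.

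*Step 2: separation.* Let $s,s'\in\mathcal S_n$ satisfy $|s_l-s_l'|>2k_1$ for some $l$. Put $u:=H_s(t_l)=t_l+s_l/\sqrt n$ and $v:=H_{s'}^{-1}(u)$. Then
$$|v-t_l|=(1+o(1))|u-H_{s'}(t_l)|=(1+o(1))|s_l-s_l'|/\sqrt n.$$
By (11), $g_s(u)=o(n^{-\beta/2})$ and $g_{s'}(u)=L'|v-t_l|^\beta+o(n^{-\beta/2})$. Hence $g_{s'}(u)-g_s(u)>w_n$ for all large $n$ in the subsequence, uniformly over such pairs.

*Step 3: an estimator.* Let $\hat s$ be the coordinatewise midrange of the finite set $\{s\in\mathcal S_n:q_s\in\mathcal C_n\}$, with $\hat s=0$ if the set is empty. If $|\mathcal C_n|\le w_n$, then by Step 2 every member of the set is within $k_1$ of $\hat s$ in the supremum norm. So, along the subsequence,
$$\max_{s\in\mathcal S_n}\mathbb P_s(\|\hat s-s\|_\infty>k_1)\le\alpha+o(1).$$
A fixed $s\in\mathbb R^N$ is eventually within $1/n$ of a point of $\mathcal S_n$. The two densities have $\chi^2$-divergence $O(n^{-3})$, so the total variation distance between the two samples tends to zero. Therefore $\mathbb P_s(\|\hat s-s\|_\infty>k_2)\le\alpha+o(1)$ along the subsequence, for every fixed $s$.

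The model $\vartheta\mapsto1+\sum_l\vartheta_lA_l'$ is differentiable in quadratic mean at $0$, with nonsingular information $\mathcal I$. The loss $1\{\|x\|_\infty>k_2\}$ is bowl-shaped. Under these conditions, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that every estimator sequence satisfies
$$\sup_{\mathcal S\subset\mathbb R^N\text{ finite}}\ \liminf_{n\to\infty}\ \max_{s\in\mathcal S}\ \mathbb P_s(\|\hat s-s\|_\infty>k_2)\ge\mathbb P(\|G\|_\infty>k_2).$$
The left side is at most $\alpha$, which contradicts (13).

**Lower bound for $\beta\ge1/2$.** This part adapts the hypercube argument of Korostelev (1993) and Korostelev and Nussbaum (1999). Write $h=h_n(\beta,L)$ and $r=r_n(\beta,L)$. Suppose that $w_n<2\lambda r$ along a subsequence, for some $\lambda\in(0,1)$, and take $\phi,R,\kappa$ from Lemma 2.

Place $M:=\lfloor1/(4Rh)\rfloor$ adjacent cells of length $4Rh$ in $[0,1]$, with centers $v_j$. Define
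$$b_j(v):=r\,\phi((v-v_j)/h),\qquad p_\theta:=1+\sum_j\theta_jb_j,\qquad\theta\in\{-1,1\}^M.$$
Use Lemma 1 with the uniform base distribution. Since $[p_\theta]_\beta\le\kappa L$ and $\min p_\theta\to1$, we have $F_\theta\in\Sigma(\beta,L)$.

As $\phi$ is even with integral zero, $H_\theta(v_j)=v_j$, and so $g_\theta(v_j)=-\log(1+\theta_j\lambda r)$. The two possible values differ by at least $2\lambda r$. A band of width at most $w_n$ thus contains at most one $q_\theta$. Along the subsequence, $\theta$ can therefore be recovered with probability at least $1-\alpha-o(1)$, uniformly in $\theta$.

Now give $\theta$ the uniform prior, and condition on which cell, if any, contains each observation. The law of these labels does not depend on $\theta$. Given the labels, the cells pose independent testing problems. If cell $j$ contains $n_j$ observations, the best probability of recovery is $\prod_j(1-\pi_j)$, where
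$$\pi_j=\frac12\,\mathbf E\min_{\sigma=\pm1}\prod_{i=1}^{n_j}\big(1+\sigma b_j(Y_i)\big)$$
and the $Y_i$ are independent and uniform on that cell.

By Chernoff's bound, $\max_jn_j\le(1+1/\log n)4Rnh$ with probability tending to one. For such counts, $\int b_j=0$ and (12) show that each of the two sums $\sum_i\log(1\pm b_j(Y_i))$ has mean at least $-(\kappa^2+o(1))\log h^{-1}$ and variance $O(\log n)$. By Chebyshev's inequality, both sums exceed $-\kappa\log h^{-1}$ with probability at least $1/2$. Hence $\pi_j\ge h^\kappa/4$. The probability of recovery is then at most $\exp(-Mh^\kappa/4)+o(1)\to0$, a contradiction. $\square$

### C.2 Proof of Theorem 5

Use $F\in\Sigma(\beta_0,L)$ as the base in Lemma 1. All bounds below are uniform in $F$. It suffices to prove the claim for each of the two terms separately, and then to use the larger term at each $F$.

**The term $\omega_J(g,n^{-1/2})$.** Choose a smooth $A$ with $A(0)=A(1)=0$ and $A=1$ on $J$. Let $p_s:=1+sA'/\sqrt n$ for $|s|\le1$. By (11), $F_s\in\Sigma_0$ for large $n$, and
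$$g_s(v+s/\sqrt n)=g(v)\quad\text{for }v\in J.$$
The $\chi^2$-divergence between the samples from $F_s$ and $F$ is at most $\exp(s^2\|A'\|_2^2)-1$. So there is $s_0\in(0,1]$ such that their total variation distance is at most $1/2-\alpha$ whenever $|s|\le s_0$.

Pick $u,v\in J$ attaining $\omega_J(g,s_0/\sqrt n)$, and set $s:=\sqrt n(u-v)$. By honesty, the band contains both $q$ and $q_s$ with $\mathbb P_F$-probability at least $1-2\alpha-(1/2-\alpha)-o(1)=1/2-\alpha-o(1)$. On this event,
$$|\mathcal C_n|_J\ge|g(u)-g_s(u)|=\omega_J(g,s_0/\sqrt n)\ge\omega_J(g,n^{-1/2})/\lceil1/s_0\rceil.$$

**The term $r_n$.** This is the usual testing obstruction to adaptation (Low, 1997; Hoffmann and Nickl, 2011). Take $\phi$ from Lemma 2 with $\beta=\beta_0$ and $\lambda=1/2$. Let $h=h_n(\beta_0,L_0)$ and $\epsilon:=\min\{1/2,\,1-L/L_0\}$. Place $M\asymp1/h$ disjoint cells of length $4Rh$ in $J$, with centers $v_j$, and put
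$$p_j:=1+b_j,\qquad b_j(v):=\epsilon r_n\phi((v-v_j)/h).$$
Since $[b_j]_{\beta_0}\le\epsilon\kappa L_0<L_0-L$, (11) gives $F_j\in\Sigma_0$ for large $n$. Also $H_j(v_j)=v_j$, so $g(v_j)-g_j(v_j)=\log(1+\epsilon r_n/2)$.

The $b_j$ have disjoint supports and integral zero. By (12), the $\chi^2$-divergence of the mixture $M^{-1}\sum_jF_j^{\otimes n}$ from $F^{\otimes n}$ is
$$M^{-1}\big\{(1+\|b_1\|_2^2)^n-1\big\}\le M^{-1}h^{-1/2+o(1)}\to0.$$
Under the mixture, the band contains some $q_j$ with probability at least $1-\alpha-o(1)$, and hence the same is true under $F$. With $\mathbb P_F$-probability at least $1-2\alpha-o(1)$ it contains $q$ as well. On that event, $|\mathcal C_n|_J\ge\log(1+\epsilon r_n/2)\ge\epsilon r_n/4$. $\square$

### C.3 Proof of Corollary 1

If $\beta_0<\beta<2\beta_0/(2\beta_0+1)$, then $\beta_0<1/2$, $\beta<1/2$ and $r_n=o(n^{-\beta/2})$. By Theorem 2.2, $\mathcal C_n^*$ has width $L\delta_n^\beta+5r_n=(1+o(1))w_n^*(\beta,L)$ on $\Sigma(\beta,L)$.

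If instead $\beta\ge2\beta_0/(2\beta_0+1)$, then $n^{-\beta/2}=o(r_n)$; at the endpoint this is due to the logarithm in $r_n$. Also $r_n(\beta,L)=o(r_n)$ because $\beta>\beta_0$. Thus $w_n^*(\beta,L)=o(r_n)$. The uniform distribution belongs to both $\Sigma(\beta,L)$ and $\Sigma(\beta_0,L_0/2)$. By Theorem 5, every band that is honest over $\Sigma_0$ has $|\mathcal C_n|\ge cr_n$ at this distribution with probability bounded away from zero. So it cannot have width $O(w_n^*(\beta,L))$ on $\Sigma(\beta,L)$. $\square$
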